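# The Exact Optimal Representation and the Minimax Cost of Overparameterized Meta-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Narang, Gulluk, Oymak and Fazel studied meta-learning in which earlier regression tasks supply a linear representation of width $R$, and a new task is solved by interpolating $n<R$ samples in that representation. They described the best diagonal weighting implicitly, in a proportional limit, and gave an upper bound on the cost of learning it. We sharpen both results for Gaussian features. First, we find the optimal representation in closed form, at finite sample size and among all $d\times R$ matrices. It keeps the top $R$ eigendirections of the canonical task covariance and adds one explicit constant to their eigenvalues. Second, we determine the minimax excess risk of learning it from $T$ tasks, for every task size, without a low-rank or eigengap assumption. The rate holds when $R/n$ stays above one and a fixed fraction of the label variance lies outside the leading directions. A spectral algorithm attains it up to constants when $T\ge d\log^6 d$, and up to logarithms otherwise. The rate does not increase with $R$. For large $T$ it decays as $T^{-1/2}$ at every width $R<d$, and as $T^{-1}$ at $R=d$.

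## 1 Introduction

Meta-learning uses data from old tasks to build a feature map that makes a new task easy. The map often has more outputs than the new task has samples, so the final layer interpolates. Its performance then depends on which directions the map keeps and on how it scales them.

Sun et al. [1] proposed a linear model of this situation. A learner sees $T$ regression tasks with $n_1$ samples each and chooses $\Lambda\in\mathbb R^{d\times R}$. It then fits $n$ samples of a new task by minimum-norm interpolation on the features $\Lambda^\top x$. For commuting covariances and diagonal weights, [1] derives the limiting risk and optimizes it by a numerical root search. Its final theorem bounds the price of using an estimated task covariance, and its discussion suggests that scarce data favor a narrower representation. Two questions remain.

> **Q1:** Which $d\times R$ matrix minimizes the actual finite-sample risk?
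>
> **Q2:** How close can a meta-learner come to this optimum, and does the problem get harder as $R$ grows?

### 1.1 Our contributions

**Exact optimal representation.** Theorem 1 answers Q1 by a formula. It needs no limit, no commutativity, and only second moments of tasks and noise. At full width, with task covariance $\Sigma_T$, feature covariance $\Sigma_F$ and noise variance $\sigma^2$, it reads
$$\Lambda^*\Lambda^{*\top}=\Sigma_T+\frac{\sigma^2}{d-n-1}\,\Sigma_F^{-1}.$$

**Second-order robustness.** The perturbation bound of [1] is linear in the estimation error. Theorem 3 shows that errors in the weights cost only quadratically. The first-order cost comes entirely from choosing which directions to discard.

**Minimax end-to-end guarantee.** Our main result, Theorem 4, identifies the minimax excess risk as
$$\Psi=\min\Big\{1,\ \ n\min(\epsilon,d\epsilon^2)+n\Big(1-\frac Rd\Big)\Big(\epsilon+\frac1{\sqrt{RT}}\Big)\Big\},\qquad \epsilon=\frac{\sqrt{d/T}+d/T}{\min(n_1,d)}.\tag{1.1}$$
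For $n_1\le d$, it vanishes exactly when $N=Tn_1\gg nd(1+n/n_1)$, whatever the width. The argument of [1] requires $N\gg R^2d$ (Remark 2).

### 1.2 Related work

**Optimal weighting for interpolation.** Wu and Xu [2] and Amari et al. [3] identify the weightings that minimize the limiting bias and the limiting variance separately, and [3] studies interpolations between preconditioners. Theorem 1 finds the combination that exactly minimizes the total risk. Oravkin and Rebeschini [4] find the best interpolator among all maps linear in the labels. Their class is not restricted to fixed feature maps and has no width constraint. Li, Sen and Adlam [5] remove the commutativity assumption from the limiting risk formula, with error $O(n^{-1/7})$, and optimize that formula by analytical and numerical methods. We know of no earlier exact solution of Q1.

**Learning the task covariance.** Jin, Balasubramanian and Paul [6] prove that generalized ridge regression with an estimated task covariance is asymptotically optimal. Without sparsity they need $T\gg d^2$ and a fraction of tasks with more than $d$ samples. Maurer [7] gives distribution-free upper bounds for learning the feature map of ridge regression. Njaradi et al. [8] study the best width of a representation obtained by PCA.

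**Shared subspaces.** Moment estimators for exactly low-rank tasks appear in [9, 10], and sharp subspace-recovery rates in [11, 12]. Niu et al. [11] identified the scale $\sqrt{d/T}/n_1$, which also appears in (1.1), and used random task vectors in their lower bound. Our tasks need not lie in a subspace, and our loss is the risk of the downstream interpolator.

**Tools.** Lemma 1 is the classical orthogonality principle of linear prediction. Our subspace analysis follows Reiß and Wahl [13] in splitting the PCA reconstruction error by spectral distance. The use of mutual information in Lemma 8 is in the manner of [17].

## 2 Problem Setup

### 2.1 Data generation

A task is a centered random vector $\beta\in\mathbb R^d$ with covariance $\Sigma_T$. Its samples are $y=x^\top\beta+\xi$, where $x\sim\mathcal N(0,\Sigma_F)$ and $\xi$ is centered with variance $\sigma^2$. All tasks, features and noises are independent. Phase 1 provides $T\ge1$ tasks with $n_1\ge1$ samples each. Phase 2 provides a new task with $n\ge1$ samples $(X,y)$; this $n$ is the $n_2$ of [1].

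We take $\Sigma_F\succ0$ to be known, as does Theorem 3 of [1]. Gaussian features are also assumed in the derivation of the risk formula in [1, Appendix B].

### 2.2 Training on the new task

**Definition 1.** A *representation of width $R$* is a matrix $\Lambda\in\mathbb R^{d\times R}$ of rank at least $n$, so that interpolation is possible. Its interpolator is $\hat\beta=\Lambda(X\Lambda)^\dagger y$. Its *risk* is $\mathbb E(y_{\rm new}-x_{\rm new}^\top\hat\beta)^2$, averaged over the new task, its samples and a test point. The smallest risk at width $R$ is denoted $\mathrm{risk}_R^*$.

Following [1], we replace $x$ by $\Sigma_F^{-1/2}x$ and $\beta$ by $\Sigma_F^{1/2}\beta$. From now on the features are standard Gaussian and tasks have the *canonical covariance* $\Sigma=\Sigma_F^{1/2}\Sigma_T\Sigma_F^{1/2}$. The interpolator becomes
$$\hat\beta=AX^\top(XAX^\top)^{-1}y,\qquad A=\Sigma_F^{1/2}\Lambda\Lambda^\top\Sigma_F^{1/2}.$$
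We identify a representation with the matrix $A\succeq0$, whose rank lies between $n$ and $R$.

| Symbol | Meaning |
|---|---|
| $\lambda_1\ge\dots\ge\lambda_d$ and $u_1,\dots,u_d$ | Eigenvalues and eigenvectors of $\Sigma$ |
| $v=\operatorname{tr}\Sigma+\sigma^2$ | Label variance |
| $\sigma_k^2=v-\sum_{j\le k}\lambda_j$ | Variance outside the top $k$ directions |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$, $\Vert\cdot\Vert_*$ | Operator, Frobenius and nuclear norms |
| $\Vert Z\Vert_{L^p}$ | $(\mathbb E\Vert Z\Vert^p)^{1/p}$ |

## 3 The Optimal Representation in Closed Form

Suppose first that the pair $(\Sigma,v)$ is known.

**Theorem 1 (Exact optimal representation).** *Let $n+2\le R\le d$ and $\sigma_{n+1}^2>0$. Among all representations of width $R$, the risk is minimized by*
$$S^*=\sum_{j\le R}(\lambda_j+\tau)\,u_ju_j^\top,\qquad \tau=\frac{\sigma_R^2}{R-n-1}.\tag{3.1}$$
*The minimum is*
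$$\mathrm{risk}^*_R=(n-1)\tau+\mathbb E\operatorname{tr}\big(S^*-S^*X^\top(XS^*X^\top)^{-1}XS^*\big).$$
*If $\sigma_R^2>0$, the minimizer is unique up to a positive factor and the choice of a top-$R$ eigenspace.*

In the original coordinates, $\Lambda^*=\Sigma_F^{-1/2}[u_1,\dots,u_R]\operatorname{diag}(\sqrt{\lambda_j+\tau})$. If $\sigma>0$, uniqueness implies that $\mathrm{risk}^*_R$ decreases strictly with $R$.

The proof is in Appendix A. It rests on the observation that, for every $A$, label noise affects the risk exactly as an isotropic signal would, up to an additive constant. An exchange argument then shows that the top eigenspace is the best subspace.

**Remark 1.** The risk is linear in $(\Sigma,\sigma^2)$. Hence, under any prior on these parameters, the Bayes-optimal meta-learner is (3.1) evaluated at their posterior mean. In the presence of noise it uses all $R$ dimensions, however little Phase 1 data there is.

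## 4 Representation Learning

Fix $\rho\in(0,1/2]$ and $K\ge1$, and put $\ell=\lceil(1+\rho)n\rceil+16$. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $\rho$ and $K$.

**Assumption 1 (Overparameterization and residual variance).** We have $\ell\le R\le d$, and $(\Sigma,v)$ belongs to
$$\mathcal K=\{(\Sigma,v):\ \Sigma\succeq0,\ \ \operatorname{tr}\Sigma\le v\le1,\ \ \sigma_\ell^2\ge\rho\}.$$

The bound $v\le1$ fixes the scale. The last condition holds if $\sigma^2\ge\rho$, and also for noiseless tasks with a heavy spectral tail. The set $\mathcal K$ is convex, because the sum of the top $\ell$ eigenvalues is a convex function.

**Assumption 2 (Sub-Gaussian tasks and noise).** For all $u$ and $p\ge2$, we have $\|u^\top\beta\|_{L^p}\le K\sqrt{p\,u^\top\Sigma u}$ and $\|\xi\|_{L^p}\le K\sigma\sqrt p$.

**Algorithm 1 (Learning the representation).**

1. Keep $\bar n=\min(n_1,d)$ samples of each task $t$, and set $b_t=\bar n^{-1}\sum_jy_{tj}x_{tj}$.
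2. Compute
$$\hat\Gamma=\frac1T\sum_tb_tb_t^\top,\qquad \tilde v=\frac1{T\bar n}\sum_{t,j}y_{tj}^2,\qquad \tilde\Sigma=\frac{\bar n\hat\Gamma-\tilde vI}{\bar n+1}.$$
3. Let $(\hat\Sigma,\hat v)$ be the Euclidean projection of $(\tilde\Sigma,\tilde v)$ onto $\mathcal K$.
4. Return the matrix $\hat A$ given by (3.1) for $(\hat\Sigma,\hat v)$, using the top-$R$ eigenspace $\hat W$ of $\hat\Gamma$.

The statistic $\hat\Gamma$ appears in [1, Appendix C]. By the Hoffman–Wielandt inequality and uniqueness of the projection, step 3 preserves the ordered eigenbasis. So it is a convex quadratic program in $d+1$ variables, and $\hat W$ is a top-$R$ eigenspace of $\hat\Sigma$.

Write $\Sigma_W$ for the compression of $\Sigma$ to a subspace $W$. Two errors matter downstream:
$$\delta^2=\|\hat\Sigma-\Sigma\|_F^2+(\hat v-v)^2,\qquad \chi=\sum_{j\le R}\lambda_j-\operatorname{tr}\Sigma_{\hat W}.\tag{4.1}$$
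With $\epsilon$ as in (1.1), put
$$\zeta=\frac d{\bar nT},\qquad r=\min(R,d-R),\qquad \omega=1+\min\big(1,\sqrt{d/T}\big)\log^3(T+d).$$
The factor $\omega$ is bounded by an absolute constant when $T\ge d\log^6d$.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$\mathbb E\delta^2\lesssim\min(\omega\epsilon,\ d\epsilon^2),\qquad \mathbb E\chi\lesssim R\zeta+r\Big(\omega\epsilon+\frac1{\sqrt{RT}}\Big).$$

The operator-norm error of $\tilde\Sigma$ can be much larger than $\epsilon$. The proof, in Appendix B, therefore treats large and small eigenvalues separately.

## 5 Robustness and the Minimax Meta-Learning Bound

**Theorem 3 (Second-order robustness).** *Under Assumption 1, let $(\hat\Sigma,\hat v)$ be any element of $\mathcal K$. Let $\hat A$ be its representation (3.1), on a top-$R$ eigenspace $\hat W$. Then*
$$\mathrm{risk}(\hat A)-\mathrm{risk}^*_R\lesssim\min\Big\{1,\ n\delta^2+\frac nR\chi\Big\}.$$

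**Theorem 4 (Minimax excess risk).** *Let $\ell\le R\le d$ and $n_1,T\ge1$, and let $\Psi$ be as in (1.1).*

1. *For every distribution satisfying Assumptions 1 and 2, Algorithm 1 achieves*
$$\mathbb E\,\mathrm{risk}(\hat A)-\mathrm{risk}_R^*\lesssim\omega\Psi.$$
2. *For every rule that maps Phase 1 data to a representation $\hat A$ of width $R$, there is such a distribution, with Gaussian tasks and Gaussian noise of variance $1/2$, for which*
$$\mathbb E\,\mathrm{risk}(\hat A)-\mathrm{risk}_R^*\gtrsim\Psi.$$

The proofs are in Appendices C and D. For $n_1\le d$ and $T\ge d\log^6d$, Theorem 4 gives the following rates, up to constants and truncation at $1$.

| Width | Minimax excess risk |
|---|---|
| $R\le d/2$ | $\dfrac n{n_1}\sqrt{\dfrac dT}+\dfrac n{\sqrt{RT}}$ |
| $R=d$ | $\min\Big\{\dfrac n{n_1}\sqrt{\dfrac dT},\ \dfrac{nd^2}{n_1^2T}\Big\}$ |

**The role of the width.** Both $\mathrm{risk}_R^*$ and $\Psi$ are nonincreasing in $R$. So in the minimax sense there is no tradeoff between the quality of a representation and the cost of learning it. A particular plug-in rule on a particular spectrum can still prefer a small width, as in the simulations of [1].

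**Arbitrary spectra.** A first-order bound holds without Assumption 1. Let $V_A=\mathbb E\|AX^\top(XAX^\top)^{-1}\|_F^2$ be the factor by which $A$ amplifies noise.

**Proposition 1.** *Let $n+2\le R\le d$ and $\mathcal E>0$. Suppose that $\|\tilde\Sigma-\Sigma\|\le\mathcal E$ and $|\tilde v-v|\le n\mathcal E$. Let $\hat A$ be given by (3.1) for the pair $\big((\tilde\Sigma-\mathcal EI)_+,\ \tilde v+5n\mathcal E\big)$. Then, for every $A\succeq0$ of rank between $n+2$ and $R$,*
$$\mathrm{risk}(\hat A)\le\mathrm{risk}(A)+10\,n(1+V_A)\,\mathcal E.$$

**Remark 2 (Comparison with Theorem 3 of [1]).** That theorem uses normalized weights $\theta_i\in[0,1)$ with $\sum_i\theta_i=n$, constrained by a margin $\underline\theta$. For $\Sigma_F=I$, its printed bound on the excess over the constrained optimum is
$$\frac{n^2\,\mathcal E}{d(R-n)(2n-R\underline\theta)\underline\theta},\qquad \mathcal E=v\sqrt{d/N}+\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/T}.$$
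The prefactor cannot be taken literally. For $R=d=2n$, $n_1=2$, $T=d^3$ and $\underline\theta=1/4$, it would give $O(d^{-2})$ on the instances behind (D.4). Their optimal weights differ by a factor of at most 3 and so satisfy the constraint, yet (D.4) gives a constant lower bound.

The proof in [1] divides the signal term by $R$ and omits a factor $\sum_i(1-\theta_i)^2$. With both restored, the multiplier of $\mathcal E$ is $n\sum_i(1-\theta_i)^2/(n-\|\theta\|^2)\ge R-n$. This is the bound we compare against. It concerns the limiting risk, and under Assumption 1 it is of order at least $R\sqrt{d/N}$.

## 6 Conclusion

For Gaussian features, the optimal overparameterized representation is a shifted truncation of the canonical task covariance, and the minimax cost of learning it does not grow with its width. A logarithmic gap remains when $T<d\log^6d$. We have not determined the minimax rate as $\rho\to0$, for non-Gaussian features, or for an unknown feature covariance.

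## A Analysis of the optimal representation

Let $A\succeq0$ have rank at least $n$, and let $X$ be a standard Gaussian matrix with $n$ rows and a matching number of columns. For $S\succeq0$ of the same size, define
$$M_A=XAX^\top,\qquad H_A=AX^\top M_A^{-1},\qquad \mathcal B(A,S)=\mathbb E\|(I-H_AX)S^{1/2}\|_F^2.$$
Thus $V_A=\mathbb E\|H_A\|_F^2$, and $\mathcal B$ is linear in $S$. These expectations take values in $[0,\infty]$.

**Lemma 1.** *If $S$ also has rank at least $n$, then $\mathcal B(S,S)=\mathbb E\operatorname{tr}(S-H_SXS)$ and $\mathcal B(A,S)=\mathcal B(S,S)+D(A,S)$, where*
$$D(A,S)=\mathbb E\|(H_A-H_S)M_S^{1/2}\|_F^2=\mathbb E\|(I-H_AX)(S-A)X^\top M_S^{-1/2}\|_F^2.\tag{A.1}$$

*Proof.* The identity $(I-H_SX)SX^\top=0$ gives the first claim. It also removes the cross term when we expand $I-H_AX=(I-H_SX)+(H_S-H_A)X$, which gives the decomposition. Finally,
$$(H_S-H_A)M_S=(I-H_AX)SX^\top=(I-H_AX)(S-A)X^\top.\qquad∎$$

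For a subspace $W$ of dimension $R\ge n+2$, put
$$\sigma_W^2=v-\operatorname{tr}\Sigma_W,\qquad\tau_W=\frac{\sigma_W^2}{R-n-1},\qquad S_W=\Sigma_W+\tau_WI_R.$$
We regard matrices with range in $W$ as $R\times R$ matrices.

**Lemma 2 (Noise acts as an isotropic signal).** *If $A$ has range in $W$, then*
$$(R-n-1)(1+V_A)=n-1+\mathcal B(A,I_R),\tag{A.2}$$
$$\mathrm{risk}(A)=\sigma_W^2(1+V_A)+\mathcal B(A,\Sigma_W)=(n-1)\tau_W+\mathcal B(A,S_W).\tag{A.3}$$

*Proof.* Write the $n\times R$ design in $W$ as $X=GU^\top$, with $G=(XX^\top)^{1/2}$. By rotation invariance, $U$ is a uniform orthonormal frame independent of $G$. Put $Z=AU(U^\top AU)^{-1}$. Then $H_A=ZG^{-1}$ and $H_AX=ZU^\top$. The inverse Wishart mean is $\mathbb EG^{-2}=I/(R-n-1)$, so
$$V_A=\frac{\mathbb E\|Z\|_F^2}{R-n-1},\qquad \mathcal B(A,I_R)=R-2n+\mathbb E\|Z\|_F^2.$$
This proves (A.2).

Next write $\beta=\beta_W+\beta_\perp$ and $y=X\beta_W+e$. Given $\beta$ and $X$, the vector $e$ is centered with covariance $(\|\beta_\perp\|^2+\sigma^2)I$. The estimation error is $H_Ae-(I-H_AX)\beta_W$ in $W$ and $-\beta_\perp$ outside $W$. Since $\mathbb E\|\beta_\perp\|^2+\sigma^2=\sigma_W^2$, the first equality of (A.3) follows. The second follows from (A.2). ∎

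**Lemma 3 (Exchange).** *Let $A=\sum_{j\le R}a_jw_jw_j^\top\succeq0$ have rank at least $n+2$, with the $w_j$ orthonormal. Then*
$$\mathrm{risk}(A)=v(1+V_A)-\sum_{j\le R}c_j\,w_j^\top\Sigma w_j,\tag{A.4}$$
*where $V_A<\infty$ and the $c_j$ depend on $A$ only through $(a_1,\dots,a_R)$. We have $c_j>0$ if $a_j>0$, and $c_j=0$ otherwise. Moreover,*
$$\sum_jc_j=2n+(n+1)V_A,\qquad a_jc_j=D(A^{(j)},A^{(0)}),$$
*where $A^{(0)}=\operatorname{diag}(a_1,\dots,a_R,0)$ and $A^{(j)}$ is $A^{(0)}$ with entries $j$ and $R+1$ exchanged.*

*Proof.* On the range of $A$, the matrix $Z$ in the previous proof is bounded. Hence $V_A<\infty$, and $\mathcal B(A,I_R)<\infty$ by (A.2).

In the basis $(w_j)$, the matrix $B=\mathbb E(I-H_AX)^\top(I-H_AX)$ is diagonal, by symmetry under sign changes of the columns of $X$. So (A.3) gives (A.4) with $c_j=1+V_A-B_{jj}$, and (A.2) gives the sum of the $c_j$.

If a coordinate has weight zero, its column of $X$ is independent of $H_A$ and its row of $H_A$ vanishes. Its diagonal entry of $B$ is therefore $1+V_A$. Appending such a coordinate leaves the other diagonal entries unchanged, and exchanging two weights exchanges the corresponding entries. Thus
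$$D(A^{(j)},A^{(0)})=\mathcal B(A^{(j)},A^{(0)})-\mathcal B(A^{(0)},A^{(0)})=a_j(1+V_A-B_{jj}).$$
If $a_j>0$, the last row of $H_{A^{(j)}}$ is almost surely nonzero, while that of $H_{A^{(0)}}$ is zero. So this quantity is positive by (A.1). ∎

**Proof of Theorem 1.** Suppose that $\sigma_R^2=0$. Then $\sigma=0$ and $S^*=\Sigma$ has rank at least $n+2$. Working in $\mathbb R^d$, we have $\mathrm{risk}(A)=\mathcal B(A,\Sigma)$, and Lemma 1 proves the claim.

Now let $\sigma_R^2>0$. Take any $A$ of width $R$, and an $R$-dimensional subspace $W$ containing its range. By interlacing, the ordered eigenvalues $\mu_j$ of $\Sigma_W$ satisfy $\mu_j\le\lambda_j$. In particular $\sigma_W^2\ge\sigma_R^2$, so $S_W\succ0$ on $W$. Lemmas 1 and 2 give
$$\mathrm{risk}(A)=\mathrm{risk}(S_W)+D(A,S_W).\tag{A.5}$$
Replace the eigenvectors of $S_W$ by $u_1,\dots,u_R$, keeping its eigenvalues. By (A.4), this lowers the risk by $\sum_jc_j(\lambda_j-\mu_j)\ge0$. Applying (A.5) on $\operatorname{span}(u_1,\dots,u_R)$ shows that $S^*$ is at least as good again. The value of the minimum follows from (A.3) and Lemma 1.

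If $A$ is optimal, then $\mu_j=\lambda_j$ for all $j\le R$, so $W$ is a top-$R$ eigenspace. Also $D(A,S_W)=0$, so $H_A=H_{S_W}$ almost surely. Hence $S_W^{-1}A$ preserves the row space of almost every $X$, and by continuity it preserves every $n$-dimensional subspace. Every line is an intersection of such subspaces, so $S_W^{-1}A$ is a scalar. ∎

**Proof of Proposition 1.** Denote the pair in the statement by $(\hat\Sigma,\hat v)$ and its risk function by $\widehat{\mathrm{risk}}$. Weyl's inequality gives $\operatorname{tr}\hat\Sigma\le\operatorname{tr}\Sigma$ and $\|\hat\Sigma-\Sigma\|\le2\mathcal E$. Also $4n\mathcal E\le\hat v-v\le6n\mathcal E$. So the pair has positive noise variance, and $\hat A$ minimizes $\widehat{\mathrm{risk}}$ by Theorem 1.

By Lemma 3, $c_j\ge0$ and $\sum_jc_j\le2n(1+V_A)$. Therefore (A.4) gives
$$0\le\widehat{\mathrm{risk}}(A)-\mathrm{risk}(A)\le10n(1+V_A)\mathcal E$$
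for every $A$ of rank between $n+2$ and $R$. Combine this with $\mathrm{risk}(\hat A)\le\widehat{\mathrm{risk}}(\hat A)\le\widehat{\mathrm{risk}}(A)$. ∎

## B Analysis of the moment estimator

### B.1 Moment bounds

For Gaussian $x$ we have $\mathbb E[y^2xx^\top]=vI+2\Sigma$. Hence
$$\Gamma:=\mathbb Eb_tb_t^\top=\Big(1+\frac1{\bar n}\Big)\Sigma+\frac v{\bar n}I.$$
Work in the eigenbasis of $\Sigma$. Let $\gamma_i$ be the eigenvalues of $\Gamma$, and put $E=\hat\Gamma-\Gamma$ and $L=\log^3(T+d)$. The definitions give
$$\gamma_i\le2\lambda_i+\frac1{\bar n},\qquad \frac{\operatorname{tr}\Gamma}T\le3\zeta,\qquad \frac1T\le\zeta\le\min(\epsilon,d\epsilon^2),\qquad \sqrt{\frac\zeta{\bar n}}+L\zeta\le\omega\epsilon.\tag{B.1}$$

We use the following case of [14, Theorem 3.1]. Let $z_1,\dots,z_T$ be i.i.d. centered vectors with covariance $\Omega$, such that $\|u^\top z_1\|_{L^8}\le K'\|u^\top z_1\|_{L^2}$ for all $u$. There are $c_0,C>0$, depending only on $K'$, such that $\operatorname{tr}\Omega/\|\Omega\|\le c_0T$ implies
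$$\Big\|\frac1T\sum_tz_tz_t^\top-\Omega\Big\|_{L^2}\le C\Big(\sqrt{\frac{\|\Omega\|\operatorname{tr}\Omega}T}+\frac{(\mathbb E\max_t\|z_t\|^8)^{1/4}}T\Big).\tag{B.2}$$

**Lemma 4.** *We have $\mathbb E(\tilde v-v)^2\lesssim1/T$ and $\mathbb EE_{ij}^2\lesssim\gamma_i\gamma_j/T$. For every index set $J$,*
$$\|E_{JJ}\|_{L^2}\lesssim\sqrt{\frac{\|\Gamma_{JJ}\|\operatorname{tr}\Gamma_{JJ}}T}+\frac{L\operatorname{tr}\Gamma_{JJ}}T.\tag{B.3}$$

*Proof.* The first bound follows from independence across tasks and $\mathbb Ey^4\lesssim1$.

Fix a unit vector $u$. Given $\beta$, the variable $u^\top(b-\beta)$ is an average of $\bar n$ independent centered variables with sub-exponential norm $\lesssim\|\beta\|+\sigma$. By Bernstein's inequality, its conditional $L^p$ norm is $\lesssim p(\|\beta\|+\sigma)/\sqrt{\bar n}$. Assumption 2 and Minkowski's inequality bound the $L^p$ norm of $\|\beta\|+\sigma$ by a constant times $\sqrt{pv}$. Therefore
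$$\|u^\top b\|_{L^p}\lesssim p^{3/2}\sqrt{u^\top\Gamma u}\qquad(p\ge2).$$
The case $p=4$ gives the entrywise bound.

Minkowski's inequality also gives $\big\|\,\|b_J\|^2\big\|_{L^p}\lesssim p^3\operatorname{tr}\Gamma_{JJ}$. Taking $p=\max(4,\log T)$ bounds the numerator of the last term of (B.2) by a constant times $L\operatorname{tr}\Gamma_{JJ}$. This proves (B.3) when $r_J:=\operatorname{tr}\Gamma_{JJ}/\|\Gamma_{JJ}\|\le c_0T$.

Otherwise, add independent tasks until there are $T'=\lceil r_J/c_0\rceil\lesssim d$. This can only increase $\sum_tb_{t,J}b_{t,J}^\top$, so (B.2) with $T'$ tasks gives $\|T\hat\Gamma_{JJ}\|_{L^2}\lesssim L\operatorname{tr}\Gamma_{JJ}$. Since $\|\Gamma_{JJ}\|\le\operatorname{tr}\Gamma_{JJ}/(c_0T)$ in this case, (B.3) follows again. ∎

### B.2 Proof of Theorem 2: the weights

We have
$$\tilde\Sigma-\Sigma=\frac{\bar nE-(\tilde v-v)I}{\bar n+1}.$$
Projection onto $\mathcal K$ is nonexpansive, so Lemma 4 gives
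$$\mathbb E\delta^2\lesssim\frac{(\operatorname{tr}\Gamma)^2}T+\frac d{\bar n^2T}+\frac1T\lesssim d\epsilon^2.$$

For the other bound, let $J=\{i:\lambda_i\le1/\bar n\}$. By (B.1), $\|\Gamma_{JJ}\|\le3/\bar n$ and $\sum_{i\notin J}\gamma_i\le3$. Write $\tilde\Sigma-\Sigma=E'+E''$, where $E''$ collects the contributions of $E_{JJ}$ and of the multiple of $I$. Lemma 4 and (B.1) give $\mathbb E\|E'\|_F^2\lesssim\zeta$ and $\mathbb E\|E''\|\lesssim\omega\epsilon$.

The variational inequality for projections, together with $\|\hat\Sigma-\Sigma\|_*\le2$, yields
$$\delta^2\le\langle\tilde\Sigma-\Sigma,\hat\Sigma-\Sigma\rangle+(\tilde v-v)(\hat v-v)\le\big(\|E'\|_F+|\tilde v-v|\big)\delta+2\|E''\|.$$
Thus $\delta^2\le(\|E'\|_F+|\tilde v-v|)^2+4\|E''\|$, and $\mathbb E\delta^2\lesssim\omega\epsilon$. ∎

### B.3 Proof of Theorem 2: the subspace

Let $\Pi$ project onto the first $R$ coordinates, let $\hat\Pi$ project onto $\hat W$, and put $Q=\hat\Pi-\Pi$. Every submatrix of $Q$ has rank at most $2r$ and operator norm at most $1$.

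We have $\|Qe_i\|^2=1-\hat\Pi_{ii}$ for $i\le R$, and $\|Qe_i\|^2=\hat\Pi_{ii}$ for $i>R$. Since $\operatorname{tr}Q=0$ and $\langle\hat\Gamma,Q\rangle\ge0$,
$$\chi\le\chi':=-\langle\Gamma,Q\rangle=\sum_i|\gamma_i-\gamma_R|\,\|Qe_i\|^2\le\langle E,Q\rangle.\tag{B.4}$$
Split the indices into
$$J_1=\{i:\gamma_i>2\gamma_R\},\qquad J_2=\{i:\gamma_R/2\le\gamma_i\le2\gamma_R\},\qquad J_3=\{i:\gamma_i<\gamma_R/2\},$$
and let $J=J_2\cup J_3$.

The entries with a row or column in $J_1$ contribute to $\langle E,Q\rangle$ at most
$$2\sum_{i\in J_1}\|Ee_i\|\,\|Qe_i\|\le\frac{\chi'}4+8\sum_{i\in J_1}\frac{\|Ee_i\|^2}{\gamma_i}.$$
Since $|J_1|<R$, the last sum has expectation $\lesssim R\zeta$.

For the block $J\times J$, Lemma 4 gives $\|E_{JJ}\|_{L^2}\lesssim\sqrt{\gamma_R\zeta}+L\zeta$. We distinguish two cases.

*Case 1: $\gamma_R\le4/\bar n+L\zeta$.* The block contributes at most $2r\|E_{JJ}\|$, whose expectation is $\lesssim r\omega\epsilon$.

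*Case 2: $\gamma_R>4/\bar n+L\zeta$.* For $i\in J_2$ we have $\gamma_i>2/\bar n$, so $\gamma_i\le4\lambda_i$ by (B.1). Hence $\operatorname{tr}\Gamma_{J_2J_2}\le4$ and $\|\Gamma_{J_2J_2}\|\le8\lambda_R\le8/R$. The block $J_2\times J_2$ contributes at most $2r\|E_{J_2J_2}\|$. By (B.3), its expectation is $\lesssim r((RT)^{-1/2}+L\zeta)$.

The remaining entries of $J\times J$ have a row or column in $J_3$. They contribute at most
$$2\|E_{JJ}\|\sqrt{2r}\Big(\sum_{i\in J_3}\|Qe_i\|^2\Big)^{1/2}\le4\|E_{JJ}\|\sqrt{\frac{r\chi'}{\gamma_R}}\le\frac{\chi'}4+\frac{16r\|E_{JJ}\|^2}{\gamma_R}.$$
The last term has expectation $\lesssim r(\zeta+L^2\zeta^2/\gamma_R)\lesssim rL\zeta$.

In either case, move the multiples of $\chi'$ to the left of (B.4), take expectations, and use $L\zeta\le\omega\epsilon$. ∎

## C Proof of robustness and of the upper bound

Call a matrix $A\succeq0$ with eigenvalues $a_j$ *spread* if
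$$\operatorname{tr}A\le2/\rho\qquad\text{and}\qquad\sum_j\min(a_j,\rho/\ell)\ge\rho.$$
A spread matrix has rank at least $\ell$.

**Lemma 5.** *Under Assumption 1, $S_W$ is spread for every subspace $W$ of dimension $R$.*

*Proof.* Since $R-n-1\ge\rho(n+1)$, we have $\operatorname{tr}S_W\le Rv/(R-n-1)\le2/\rho$.

Suppose that $h$ eigenvalues of $S_W$ exceed $\rho/\ell$. If $h\ge\ell$, we are done. Otherwise, with $\mu_j$ the ordered eigenvalues of $\Sigma_W$, the other eigenvalues sum to
$$\sum_{j>h}\mu_j+(R-h)\tau_W\ge\Big(1-\frac h\ell\Big)\Big(v-\sum_{j\le h}\mu_j\Big)\ge\Big(1-\frac h\ell\Big)\rho.$$
Adding $h\rho/\ell$ proves the claim. ∎

We use two standard Gaussian estimates. If $G$ is a $k\times q$ standard Gaussian matrix with $q-k\ge16$, then by [15, Proposition 10.4],
$$\mathbb P\Big(\|G^\dagger\|\ge\frac{e\sqrt q}{q-k+1}\,t\Big)\le t^{-(q-k+1)}\quad(t\ge1),\qquad\text{so}\qquad\|G^\dagger\|_{L^{16}}\lesssim\frac{\sqrt q}{q-k}.\tag{C.1}$$
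For every $A\succeq0$, [15, Proposition 10.1] and Gaussian concentration give
$$\|XAX^\top\|_{L^8}\lesssim\operatorname{tr}A+n\|A\|.\tag{C.2}$$

**Lemma 6.** *If $A$ and $S$ are spread, then $V_A\lesssim1$ and*
$$D(A,S)\lesssim n\|A-S\|_F^2+\big(\operatorname{tr}(A-S)\big)^2.$$
*In particular, the coefficients of Lemma 3 satisfy $c_j\lesssim na_j$ when $A$ is spread.*

*Proof.* For the first two steps, take $A$ diagonal with decreasing entries.

*Step 1: $\|M_A^{-1}\|_{L^8}\lesssim1$.* Scale the vector $(\min(\ell a_j/\rho,1))_j$ down so that its sum is $\ell$. Its entries lie in $[0,1]$, so it is a convex combination $\sum_Jp_J\mathbf 1_J$ of indicators of sets of size $\ell$. With $X_J$ the corresponding columns of $X$, we get $M_A\succeq(\rho/\ell)\sum_Jp_JX_JX_J^\top$. By convexity,
$$\|M_A^{-1}\|\le\frac\ell\rho\sum_Jp_J\|X_J^\dagger\|^2.$$
Now apply (C.1), using $\ell/(\ell-n)\lesssim1$.

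*Step 2: $\|H_A\|_{L^{16/3}}\lesssim n^{-1/2}$.* Let $k=\lfloor n/2\rfloor$ if $n\ge32$, and $k=0$ otherwise. Split $A$, the columns of $X$ and the rows of $H_A$ into the first $k$ coordinates (subscript 1) and the rest (subscript 2). Then $\|A_2\|\le\operatorname{tr}A/(k+1)\lesssim1/n$. The matrix $M_2=X_2A_2X_2^\top$ satisfies $M_2\preceq M_A$, and $\|M_2\|_{L^8}\lesssim1$ by (C.2).

From $H_2=A_2X_2^\top M_A^{-1}$ and $X_1H_1=I-M_2M_A^{-1}$, we obtain
$$\|H_2\|^2\le\|A_2\|\,\|M_A^{-1}\|,\qquad\|H_1\|\le\|X_1^\dagger\|\Big(1+\sqrt{\|M_2\|\,\|M_A^{-1}\|}\Big).$$
Hölder's inequality, Step 1 and (C.1) prove the claim. It follows that $V_A\le n\,\mathbb E\|H_A\|^2\lesssim1$.

*Step 3.* Put $\Delta=S-A$. The second Frobenius norm in (A.1) is at most
$$\|M_S^{-1}\|^{1/2}\big(\|\Delta X^\top\|_F+\|H_A\|\,\|X\Delta X^\top\|_F\big).$$
Direct calculation gives
$$\mathbb E\|\Delta X^\top\|_F^2=n\|\Delta\|_F^2,\qquad\mathbb E\|X\Delta X^\top\|_F^2=n(\operatorname{tr}\Delta)^2+n(n+1)\|\Delta\|_F^2.\tag{C.3}$$
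By Gaussian hypercontractivity, the $L^4$ norms of these two Frobenius norms are comparable to their $L^2$ norms. Hölder's inequality with $\frac1{16}+\frac3{16}+\frac14=\frac12$ proves the bound on $D(A,S)$.

Finally, $A^{(j)}$ and $A^{(0)}$ are spread, have equal traces, and satisfy $\|A^{(j)}-A^{(0)}\|_F^2=2a_j^2$. So $a_jc_j\lesssim na_j^2$. ∎

**Proof of Theorem 3.** Write $W=\hat W$. By Lemma 5, applied to both pairs, the matrices $\hat A$, $S_W$ and $S^*$ are spread. By (A.4) and Lemma 6, $\mathrm{risk}(\hat A)\le v(1+V_{\hat A})\lesssim1$. By Lemmas 1 and 2,
$$\mathrm{risk}(\hat A)-\mathrm{risk}_R^*=D(\hat A,S_W)+\big(\mathrm{risk}(S_W)-\mathrm{risk}^*_R\big).$$

*Cost of the weights.* Put $Z=(\hat\Sigma-\Sigma)_W$, so that $\|Z\|_F\le\delta$ and $|\operatorname{tr}Z|\le\sqrt R\,\delta$. Then
$$\hat A-S_W=Z+\frac{\hat v-v-\operatorname{tr}Z}{R-n-1}I_R,\qquad\operatorname{tr}(\hat A-S_W)=\frac{R(\hat v-v)-(n+1)\operatorname{tr}Z}{R-n-1}.$$
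The Frobenius norm is $\lesssim\delta$. The trace is $\lesssim(1+n/\sqrt R)\delta\lesssim\sqrt n\,\delta$ in absolute value. So Lemma 6 gives $D(\hat A,S_W)\lesssim n\delta^2$.

*Cost of the subspace.* Let $\mu_j\le\lambda_j$ be the ordered eigenvalues of $\Sigma_W$, so that $\chi=\sum_{j\le R}(\lambda_j-\mu_j)$. The representation $S_W$ is optimal within $W$. Compare it with the one that places the eigenvalues of $S^*$ on the eigenvectors of $\Sigma_W$. By (A.4), Lemma 6 and $\tau\lesssim1/R$,
$$\mathrm{risk}(S_W)-\mathrm{risk}_R^*\lesssim n\sum_{j\le R}\Big(\lambda_j+\frac1R\Big)(\lambda_j-\mu_j).$$
Let $\varphi(t)=(t-1/R)_+^2$. Since $2t\le\varphi'(t)+2/R$,
$$\lambda_j(\lambda_j-\mu_j)\le\lambda_j^2-\mu_j^2\le\varphi(\lambda_j)-\varphi(\mu_j)+\frac2R(\lambda_j-\mu_j).$$
It remains to show that $\Phi(\Sigma)-\Phi(\hat\Pi\Sigma\hat\Pi)\le\delta^2$, where $\Phi(Y)=\operatorname{tr}\varphi(Y)$ and $\hat\Pi$ projects onto $W$.

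The function $\Phi$ is the squared Frobenius distance to the convex set $\{Y\preceq I/R\}$. So it is convex, with 2-Lipschitz gradient $2(Y-I/R)_+$. The eigenvalues of $\hat\Sigma$ outside $W$ are at most $1/R$. Therefore $\Phi$ has the same value and the same gradient $G$ at $\hat\Sigma$ and at $\hat\Pi\hat\Sigma\hat\Pi$, and $G=\hat\Pi G\hat\Pi$. Smoothness at the first point and convexity at the second give
$$\Phi(\Sigma)\le\Phi(\hat\Sigma)+\langle G,\Sigma-\hat\Sigma\rangle+\delta^2,\qquad\Phi(\hat\Pi\Sigma\hat\Pi)\ge\Phi(\hat\Sigma)+\langle G,\Sigma-\hat\Sigma\rangle.$$
Subtracting completes the proof. ∎

**Proof of Theorem 4, part 1.** Take expectations in Theorem 3 and insert Theorem 2. Then use $r/R\le2(1-R/d)$ and $\zeta\le\min(\epsilon,d\epsilon^2)$. ∎

## D Proof of the lower bound

Throughout, tasks and noise are Gaussian, $\sigma^2=1/2$ and $\operatorname{tr}\Sigma\le1/2$. So Assumptions 1 and 2 hold.

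### D.1 The value of knowing the covariance

Write $F(\Sigma)=\mathrm{risk}_R^*$, and put
$$t(\Sigma)=\sum_{j\le R}\lambda_j,\qquad\nu(\Sigma)=\sum_{j\le R}\Big(\lambda_j-\frac{t(\Sigma)}R\Big)^2,\qquad\alpha=\frac nR+\frac n{R-n-1}.$$

**Lemma 7.** *We have*
$$F(\Sigma)=\frac{(R-1)v}{R-n-1}-\alpha\,t(\Sigma)-g(\Sigma),\qquad\text{where }0\le g(\Sigma)\lesssim n\,\nu(\Sigma).$$
*If $\lambda_1\le1/n$, then also $g(\Sigma)\gtrsim n\,\nu(\Sigma)$.*

*Proof.* On the top-$R$ eigenspace, let $A=(\operatorname{tr}S^*/R)I_R$. Then $V_A=n/(R-n-1)$ and $\mathcal B(A,S)=(1-n/R)\operatorname{tr}S$. By (A.3) and (A.5), the formula holds with $g=D(A,S^*)$.

The matrix $\Delta=S^*-A$ is traceless, and $\|\Delta\|_F^2=\nu$. Since $S^*$ is spread, so is $A$, by concavity of the minimum. Lemma 6 gives the upper bound.

For the lower bound, assume $\nu>0$. Write $X=GU^\top$ as in Lemma 2, and put $Y=\|(I-UU^\top)\Delta X^\top\|_F^2$. For a uniform orthonormal pair $u,u'$ in $\mathbb R^R$,
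$$\mathbb E(u'^\top\Delta u)^2=\frac{\mathbb E\|\Delta u\|^2-\mathbb E(u^\top\Delta u)^2}{R-1}=\frac\nu{(R-1)(R+2)}.$$
Since $\mathbb EG^2=RI$, it follows that
$$\mathbb EY=\frac{Rn(R-n)\,\nu}{(R-1)(R+2)}\gtrsim n\nu.$$
Also $\|Y\|_{L^2}\lesssim n\nu$, because $Y\le\|\Delta X^\top\|_F^2$. If $\lambda_1\le1/n$, then $\|S^*\|\lesssim1/n$, so $\|M_{S^*}\|_{L^2}\lesssim1$ by (C.2). By (A.1) and Cauchy–Schwarz,
$$g\ge\mathbb E\frac Y{\|M_{S^*}\|}\ge\frac{(\mathbb EY)^2}{\mathbb E[Y\|M_{S^*}\|]}\gtrsim n\nu.\qquad∎$$

### D.2 A prior about which the data reveal little

Choose integers $R\le m\le d$ and $1\le k\le\min(R,m-1)$, and a number $0<\kappa\le1/(4k)$. Let $P$ be a uniformly random orthogonal projection of rank $k$ in $\mathbb R^m$. Set
$$\Sigma_P=\frac1{4m}I_m+\kappa P,$$
padded with zeros to dimension $d$. Let $\bar P$ be the posterior mean of $P$ given the Phase 1 data. Put
$$q=\frac{k(m-k)}m,\qquad\epsilon_m=\frac{\sqrt{m/T}+m/T}{\min(n_1,m)}.$$

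**Lemma 8.** *For every $\eta>0$ there is $c\in(0,1/4]$, depending only on $\eta$, such that $\kappa\le c\,\epsilon_m$ implies $\mathbb E\|\bar P-\frac kmI_m\|_F^2\le\eta q$.*

*Proof.* Let $\Sigma_0=\mathbb E\Sigma_P$. Then $\Sigma_P\succeq\Sigma_0/2$. The matrix $\Delta=\Sigma_P-\Sigma_0$ is traceless, with $\|\Delta\|_*=2\kappa q$ and $\|\Delta\|_F^2=\kappa^2q$.

For $s\ge-1/2$ we have $s-\log(1+s)\le\min(|s|,s^2)$. Hence, whenever $\Omega\succeq\Omega_0/2\succ0$,
$$\mathrm{KL}\big(\mathcal N(0,\Omega)\,\|\,\mathcal N(0,\Omega_0)\big)\le\tfrac12\min\big\{\|\Omega_0^{-1}\|\,\|\Omega-\Omega_0\|_*,\ \ \|\Omega_0^{-1}\|^2\|\Omega-\Omega_0\|_F^2\big\}.$$
We apply this in two ways to compare the data of one task under $\Sigma_P$ and under $\Sigma_0$.

- For the labels given the design, $\|\Omega_0^{-1}\|\le2$ and $\Omega-\Omega_0=X\Delta X^\top$. We have $\mathbb E\|X\Delta X^\top\|_*\le n_1\|\Delta\|_*$, and $\mathbb E\|X\Delta X^\top\|_F^2\le2n_1^2\|\Delta\|_F^2$ by (C.3).
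- By data processing, we may instead compare the laws of $\beta$ on $\mathbb R^m$. There $\|\Omega_0^{-1}\|\le4m$ and $\Omega-\Omega_0=\Delta$.

So the divergence per task is at most $8q\min(z,z^2)$, where $z=\kappa\min(n_1,m)$. The hypothesis gives $\min(z,z^2)\le2cm/T$. The mutual information between $P$ and the data is therefore at most $16cqm$.

Fix a symmetric $Z$ and a rank-$k$ projection $P_0$. The map $O\mapsto\langle Z,OP_0O^\top\rangle$ is $2\|Z\|_F$-Lipschitz on $SO(m)$ in Frobenius norm. Under Haar measure, a 1-Lipschitz function on $SO(m)$ is sub-Gaussian with variance proxy $O(1/m)$ [16, Chapter 5]. So, for an absolute constant $C$,
$$\log\mathbb E\exp\langle Z,P-\tfrac kmI_m\rangle\le C\|Z\|_F^2/m.$$
The Donsker–Varadhan inequality gives, for every $Z$,
$$\langle Z,\bar P-\tfrac kmI_m\rangle\le\mathrm{KL}(\text{posterior}\,\|\,\text{prior})+C\|Z\|_F^2/m.$$
Choose $Z=\frac m{2C}(\bar P-\frac kmI_m)$ and average over the data. This yields $\mathbb E\|\bar P-\frac kmI_m\|_F^2\le64Ccq$. ∎

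### D.3 Proof of Theorem 4, part 2

Let $\mathfrak M$ be the worst-case excess risk of the given rule over the Gaussian instances of this appendix. The risk is affine in $\Sigma$. So the posterior expected risk of any representation equals its risk under $\bar\Sigma=\frac1{4m}I_m+\kappa\bar P$, which is at least $F(\bar\Sigma)$. All these covariances have the same trace. By Lemma 7,
$$\mathfrak M\ge\mathbb E\big[F(\bar\Sigma)-F(\Sigma_P)\big]=\alpha\,\mathbb E\big[t(\Sigma_P)-t(\bar\Sigma)\big]+\mathbb E\big[g(\Sigma_P)-g(\bar\Sigma)\big].\tag{D.1}$$
We have $\nu(\bar\Sigma)\le\kappa^2\|\bar P-\frac kmI_m\|_F^2$. Thus, for $\kappa\le c\epsilon_m$, Lemmas 7 and 8 give
$$\mathbb Eg(\bar\Sigma)\le C_1\eta\,n\kappa^2q,\tag{D.2}$$
where $C_1$ depends only on $\rho$. We fix $\eta$ sufficiently small in terms of $\rho$, and use two choices of prior.

*Choosing the subspace.* Let $k=R<m$ and $\kappa\le\min(c\epsilon_m,\frac1{4R})$. Then $t(\Sigma_P)-t(\Sigma_0)=\kappa q$. Maximizing over rank-$R$ projections $\Pi$ in $\mathbb R^m$, we also have
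$$t(\bar\Sigma)-t(\Sigma_0)=\kappa\max_\Pi\big\langle\Pi-\tfrac RmI_m,\ \bar P-\tfrac RmI_m\big\rangle\le\kappa\sqrt q\,\big\|\bar P-\tfrac RmI_m\big\|_F.$$
Using (D.1), (D.2), $g\ge0$ and $\alpha\ge n/R$, we obtain
$$\mathfrak M\ge\frac nR\,\kappa q\Big(1-\sqrt\eta-\frac{C_1\eta}4\Big)\gtrsim n\kappa\Big(1-\frac Rm\Big).\tag{D.3}$$

*Choosing the weights.* Let $m=d$, $\kappa=\min(c\epsilon,\frac1{4n})$ and $k=\lfloor\min(\frac R2,\frac1{4\kappa})\rfloor\ge1$. The function $t$ is convex, so the first term of (D.1) is nonnegative by Jensen's inequality. Moreover, $\|\Sigma_P\|\le1/n$, $\nu(\Sigma_P)\ge\kappa^2k/2$ and $q\le k$. Lemma 7 and (D.2) give
$$\mathfrak M\gtrsim n\kappa^2k\gtrsim\min(1,\ n\epsilon,\ nR\epsilon^2).\tag{D.4}$$

*Combining the bounds.* Recall that $\epsilon\ge1/T$. If $\epsilon\ge1/R$, then $(RT)^{-1/2}\le\epsilon$. So $\Psi\le\min(1,3n\epsilon)$, and (D.4) suffices.

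If $\epsilon<1/R$, then $T>R$, and (D.4) gives $\mathfrak M\gtrsim nR\epsilon^2$. This suffices when $R=d$. When $R<d$, apply (D.3) twice: once with $m=d$ and $\kappa=c\epsilon$, and once with $m=\min(2R,d)$ and $\kappa=c/\sqrt{mT}$. Both choices satisfy $\kappa\le\min(c\epsilon_m,\frac1{4R})$. They give
$$\mathfrak M\gtrsim n\Big(1-\frac Rd\Big)\Big(\epsilon+\frac1{\sqrt{RT}}\Big).$$
Finally, separating the cases $R\ge d/2$ and $R<d/2$ shows that
$$\min(\epsilon,d\epsilon^2)\le2R\epsilon^2+2\epsilon\Big(1-\frac Rd\Big).$$
Hence $\mathfrak M\gtrsim\Psi$. ∎
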